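\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\overline{TV}_1}
\newcommand{\dd}{\,\mathrm d}

\title{From Ces\`aro means to general means in optimal control:\\ a sharp loss of rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Quincampoix and Renault proved that the value of a compact nonexpansive control problem converges uniformly when the total variation $\eta$ between the evaluation and its short shifts tends to zero. We ask how much of the speed of convergence of the Ces\`aro values survives this passage to general means.

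Suppose that the Ces\`aro values converge uniformly at rate $T^{-\alpha}$, with $0<\alpha<1$, and that the state space is covered by $O(r^{-m})$ sets, with $m>1$, on which all the value functions vary by at most $r$. We prove that the error for general means is $O(\eta^\beta)$, where $\beta=\alpha/(1+m(1-\alpha))$. For every such $\alpha$ and every integer $m\ge4$, we construct a compact nonexpansive problem in $\RR^{m+3}$, with Lipschitz data, which satisfies both assumptions and whose worst error has exact order $\eta^\beta$. In particular, for a fixed Ces\`aro exponent $\alpha<1$, the best exponent valid for all compact nonexpansive problems in $\RR^d$ with Lipschitz cost is asymptotic to $\alpha/((1-\alpha)d)$ as $d\to\infty$.
\end{abstract}

\section{Introduction}

Let the state of a system evolve in $\RR^d$ according to
\begin{equation}\label{eq:dyn}
y'(t)=f\big(y(t),u(t)\big),\qquad y(0)=y_0,
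\end{equation}
where the control $u(\cdot)$ is measurable with values in a metric space $U$. A running cost $g$ and a probability measure $\theta$ on $\RR_+$, called an \emph{evaluation}, determine the value
\[
V_\theta(y_0)=\inf_{u(\cdot)}\int_{\RR_+} g\big(y(t),u(t)\big)\dd\theta(t).
\]
When $\theta$ is uniform on $[0,T]$ this is the \emph{Ces\`aro value}, written $V_T$. The patience of a general evaluation is measured by
\[
\TV(\theta)=\sup_{0\le s\le1}\ \sup_{Q\subset\RR_+\text{ Borel}}|\theta(Q)-\theta(Q+s)|,
\]
which equals $1/T$ for the Ces\`aro mean of horizon $T\ge1$.

For compact nonexpansive problems, Quincampoix and Renault \cite{QR} proved that $V_T$ converges uniformly to a function $V^*$. Li, Quincampoix and Renault \cite{LQR} extended this to all evaluations. Their result says that
\[
\Omega(\eta)=\sup\big\{\|V_\theta-V^*\|_\infty:\ \TV(\theta)\le\eta\big\}
\]
tends to $0$ with $\eta$, the norm being taken on the compact invariant set. The proof rests on total boundedness and gives no estimate. One would like to strengthen it by showing that an evaluation with $\TV(\theta)=\eta$ is about as good as the horizon $1/\eta$, so that a Ces\`aro rate $T^{-\alpha}$ gives $\Omega(\eta)=O(\eta^\alpha)$. This is true without control, it is true when $V^*$ is constant, and it is true when $\alpha=1$ (Proposition \ref{pro:noloss}).

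We show that it is false for compact nonexpansive problems, and we find the correct exponent. Assume a Ces\`aro rate $T^{-\alpha}$ with $0<\alpha<1$. Assume also that total boundedness holds with an exponent $m>1$: the state space is covered by $O(r^{-m})$ sets on which every $V_\theta$ varies by at most $r$. Our main result (Theorem \ref{thm:main}) gives
\begin{equation}\label{eq:beta}
\Omega(\eta)=O(\eta^\beta),\qquad \beta=\beta(\alpha,m)=\frac{\alpha}{1+m(1-\alpha)},
\end{equation}
and, for each integer $m\geq 4$, a compact nonexpansive problem in $\RR^{m+3}$ for which this bound is attained, up to a constant, at every $\eta\in(0,1]$. So the Ces\`aro values of a compact nonexpansive problem may converge at rate $T^{-0.99}$ while $\Omega(\eta)$ decays more slowly than $\eta^{0.01}$.

Earlier comparisons of different means, as far as we know, address convergence and do not give a rate in terms of $\TV$ for controlled problems with a nonconstant limit. Uniform convergence of the Ces\`aro values and of the Abel values are equivalent, by Lehrer and Sorin \cite{LS} in discrete time and by Oliu-Barton and Vigeral \cite{OV} in optimal control; see Khlopin \cite{Kh} for games. Monderer and Sorin \cite{MS} treat certain families of decreasing evaluations. For stochastic games, Ziliotto \cite{Z} treats evaluations that are close to step functions with boundedly many steps. He also treats all decreasing evaluations under a bounded variation or H\"older condition on the discounted values, and shows that some additional condition is needed for these.

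The closest estimate we know belongs to the discrete time framework. Renault \cite[Section 5]{R14} asked whether uniform convergence of the Ces\`aro values implies convergence for general evaluations. He proved it for uncontrolled problems, and his proof bounds the error by $\|V_T-V^*\|_\infty+T\eta$. Theorem \ref{thm:main} answers a quantitative form of this question, in continuous time, for controlled problems whose state space is totally bounded with a finite exponent. Our example uses the accumulation of many small irreversible losses, an idea found in the counterexamples of \cite{LM,MS}. The main difficulty here is to force these losses on the controller by means of a dynamic that is nonexpansive for the Euclidean norm in a fixed dimension.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:cond} introduces the two quantitative conditions and treats the cases without loss. The main result is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:disc} discusses what remains open.

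\section{Preliminaries}\label{sec:prelim}

We keep the standing assumptions of \cite{LQR}. The cost $g:\RR^d\times U\to[0,1]$ is Borel. The map $f$ is Borel, and is Lipschitz and of linear growth in $y$, uniformly in $u$. We fix a nonempty set $Y\subset\RR^d$ which is \emph{invariant}: no trajectory starting in $Y$ leaves it. Initial states and uniform norms are always taken in $Y$. Along a given trajectory we write $G(t)=g(y(t),u(t))$.

\medskip\noindent\textbf{The limit value.} Let $R(y)$ be the set of states reachable from $y$. As in \cite{LQR}, put
\[
V^*(y)=\sup_\theta\ \inf_{\bar y\in R(y)}V_\theta(\bar y).
\]
Reachable sets shrink along a trajectory, so $t\mapsto V^*(y(t))$ is nondecreasing.

\medskip\noindent\textbf{Compact nonexpansive problems.} These are the problems in which $Y$ is compact, $g$ is continuous and independent of $u$, and
\[
\sup_{u_1\in U}\inf_{u_2\in U}\big\langle y_1-y_2,\ f(y_1,u_1)-f(y_2,u_2)\big\rangle\le0\qquad\text{for all }y_1,y_2\in Y.
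\]
By \cite[Corollary 4.7 and its proof]{LQR}, such a problem has $\Omega(\eta)\to0$, and every $V_\theta$ has on $Y$ the modulus of continuity of $g$.

\medskip\noindent\textbf{Weights.} A \emph{weight} is an integrable function $h:\RR\to\RR_+$ of bounded variation which vanishes on $(-\infty,0)$. We write $|h|=\int h$, and $\Var(h)$ for the total mass of its distributional derivative on $\RR$. We set
\[
V_h(y)=\inf_{u(\cdot)}\int Gh,\qquad D(h)=\sup_{y\in Y}\big(V_h(y)-|h|V^*(y)\big),
\]
\[
\Phi(\eta,H)=\sup\big\{D(h):\ |h|\le1,\ \Var(h)\le\eta,\ h=0\text{ outside }[0,H]\big\}.
\]
The function $\Phi$ is nonnegative and nondecreasing in each variable.

By the coarea formula, for almost every $\lambda>0$ the set $\{h>\lambda\}$ is, up to a null set, a union of $n(\lambda)$ disjoint bounded intervals, with $2\int n(\lambda)\dd\lambda=\Var(h)$. Hence $h\le\Var(h)$ almost everywhere, and $\Var(h\one_I)\le\Var(h)$ for every interval $I$. Convolution with a probability density does not increase $\Var$. For $\chi_S=S^{-1}\one_{[0,S]}$ we also have $\Var(h*\chi_S)\le2|h|/S$.

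\begin{lem}\label{lem:layer}
Let $e$ be bounded and measurable on $\RR_+$, and let $a,L>0$. If $\int_Ie\le a(L+|I|)$ for every bounded interval $I$, then $\int eh\le a\big(L\Var(h)+|h|\big)$ for every weight $h$.
\end{lem}
\begin{proof}
Integrate the inequality $\int_{\{h>\lambda\}}e\le a\big(Ln(\lambda)+|\{h>\lambda\}|\big)$ over $\lambda>0$.
\end{proof}

\section{On two quantitative conditions}\label{sec:cond}

\begin{defi}
Let $0<\alpha\le1$, $m>0$ and $K\ge1$. We consider the following conditions.
\begin{itemize}
\item[$(C_\alpha)$] $\|V_T-V^*\|_\infty\le KT^{-\alpha}$ for all $T>0$.
\item[$(E_m)$] For each $r\in(0,1]$, the set $Y$ is the union of at most $Kr^{-m}$ Borel sets, on each of which every $V_\theta$ has oscillation at most $r$.
\end{itemize}
\end{defi}

\begin{rem}\label{rem:E}
Condition $(E_m)$ bounds the covering numbers of $Y$ for the pseudometric $\sup_\theta|V_\theta(y)-V_\theta(\bar y)|$. Total boundedness for pseudometrics of this type drives the proofs in \cite{R14,LQR}. If $Y\subset\RR^d$ is compact and the $V_\theta$ have a common Lipschitz constant on $Y$, then $(E_d)$ holds. This covers every compact nonexpansive problem with a Lipschitz cost.
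\end{rem}

For the rest of this section we assume $(C_\alpha)$ only. Since $V^*$ is nondecreasing along trajectories, every trajectory satisfies, for every bounded interval $I\subset[t,\infty)$ and every $L>0$,
\begin{equation}\label{eq:low}
\int_I\big(G-V^*(y(t))\big)\ \ge\ -K|I|^{1-\alpha}\ \ge\ -KL^{-\alpha}(L+|I|).
\end{equation}

\begin{lem}\label{lem:reduce}
If $\TV(\theta)\le\eta\le1$, then on $Y$
\[
-7K\eta^\alpha\le V_\theta-V^*\le2\eta+\sup_{H}\Phi(4\eta,H).
\]
\end{lem}
\begin{proof}
By \cite[Lemma 3.7]{LQR}, $|\int\psi(t+s)\dd\theta(t)-\int\psi\dd\theta|\le2\eta$ for all Borel $\psi:\RR_+\to[0,1]$ and all $s\in[0,1]$. Let $h(t)=\theta((t-1,t])$, the density of $\theta*\chi_1$. Then $|h|=1$ and $\|V_h-V_\theta\|_\infty\le2\eta$. The derivative of $h$ is the difference between $\theta$ and its translate by $1$, so $\Var(h)\le4\eta$.

Apply \eqref{eq:low} with $L=1/\eta$, and Lemma \ref{lem:layer} to $V^*(y_0)-G$. This gives $V_h\ge V^*-5K\eta^\alpha$. For the upper bound, let $H\to\infty$ in $D(h)\le D(h\one_{[0,H]})+\int_H^\infty h$.
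\end{proof}

The next lemma follows a control that is good for the horizon $2S$ during the time $S$ only, and then starts again. This device is used in the proof of the existence of the uniform value in \cite{QR}.

\begin{lem}\label{lem:replan}
Let $y\in Y$ and $S>0$. There is a trajectory from $y$ whose cost is a sum $G=e+\kappa$ of bounded functions such that
\[
\kappa(t)=V^*\big(y(S\lfloor t/S\rfloor)\big)\le V^*(y)+5KtS^{-1-\alpha}
\]
and, for every bounded interval $I$ and every $L\in(0,S]$,
\[
-2KL^{-\alpha}(L+|I|)\le\int_Ie\le12KS^{-\alpha}(S+|I|).
\]
\end{lem}
\begin{proof}
By $(C_\alpha)$, some control satisfies $\int_0^{2S}(G-V^*(y))\le3KS^{1-\alpha}$. Apply \eqref{eq:low} on $[0,S]$ with $t=0$, and on $[S,2S]$ with $t=S$. This gives $V^*(y(S))-V^*(y)\le5KS^{-\alpha}$. If $I\subset[0,S]$ is an interval, then $[0,2S]\setminus I$ is the union of three intervals of length at most $S$. So \eqref{eq:low} also gives $\int_I(G-V^*(y))\le6KS^{1-\alpha}$.

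Use this control on $[0,S)$, repeat the construction from $y(S)$, and so on. The bound on $\kappa$ follows. An interval $I$ meets at most $2+|I|/S$ blocks $[nS,(n+1)S)$, which gives the upper bound on $\int_Ie$. By \eqref{eq:low}, a whole block contributes at least $-KS^{1-\alpha}\ge-KL^{-\alpha}S$ to this integral, and each of the at most two remaining pieces $J$ contributes at least $-KL^{-\alpha}(L+|J|)$.
\end{proof}

Together with Lemma \ref{lem:layer}, this shows that for all $\eta,H,S>0$,
\begin{equation}\label{eq:base}
\Phi(\eta,H)\le12KS^{-\alpha}(S\eta+1)+5KHS^{-1-\alpha}.
\end{equation}

\begin{pro}\label{pro:noloss}
Assume $(C_\alpha)$. If $\alpha=1$, or if $V^*$ is constant along every trajectory in $Y$, then $\Omega(\eta)=O(\eta^\alpha)$.
\end{pro}
\begin{proof}
If $\alpha=1$, let $S\to\infty$ in \eqref{eq:base}. In the second case $\kappa$ is constant, so the last term of \eqref{eq:base} can be dropped, and we take $S=1/\eta$. Lemma \ref{lem:reduce} concludes.
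\end{proof}

The second case includes uncontrolled problems, since a Ces\`aro limit is unchanged by a time shift. In general, each restart may increase $V^*$ for good, and \eqref{eq:base} is useless for evaluations with a very long support.

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
Let $0<\alpha<1$, and let $\beta=\beta(\alpha,m)$ be given by \eqref{eq:beta}.
\begin{itemize}
\item[(i)] For every integer $m\ge4$ there are a constant $c_0>0$ and a compact nonexpansive problem in $\RR^{m+3}$, with Lipschitz cost, which satisfies $(C_\alpha)$ and $(E_m)$ and for which
\[
\Omega(\eta)\ge c_0\,\eta^\beta\qquad\text{for all }\eta\in(0,1].
\]
Its dynamic is nonexpansive on the whole of $\RR^{m+3}$ for each fixed control.
\item[(ii)] Let $m>1$ be real. In every problem satisfying $(C_\alpha)$ and $(E_m)$, every evaluation with $\TV(\theta)\le\eta\le1$ satisfies
\[
-C\eta^\alpha\le V_\theta-V^*\le C\eta^\beta\qquad\text{on }Y,
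\]
where $C$ depends only on $\alpha$, $m$ and $K$. In particular $\Omega(\eta)\le C\eta^\beta$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:dim}
Let $0<\alpha<1$ and $d\ge7$. Let $\beta^*(\alpha,d)$ be the supremum of the numbers $\gamma$ such that $\Omega(\eta)=O(\eta^\gamma)$ in every compact nonexpansive problem in $\RR^d$ that has a Lipschitz cost and satisfies $(C_\alpha)$. Then
\[
\frac{\alpha}{1+d(1-\alpha)}\le\beta^*(\alpha,d)\le\frac{\alpha}{1+(d-3)(1-\alpha)}.
\]
\end{cor}
\begin{proof}
Use Part (ii) with $m=d$, which Remark \ref{rem:E} allows, and Part (i) with $m=d-3$.
\end{proof}

We close this section with the elementary problem that produces the exponent. Part (i) will be proved by placing infinitely many copies of it in one nonexpansive system.

\begin{exa}\label{exa:model}
Fix an integer $N\ge8$ and a real number $\ell\ge1$, and put $P=N\ell$. The state consists of a phase $\phi\in\RR/N\ZZ$, a level of protection $s\in[0,1]$, and a capital $w$ with $w(0)=1$. With a control $v\in[0,1]$, the dynamic is
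\[
\phi'=1/\ell,\qquad s'=v-s,\qquad w'=-vw/P.
\]
Let $|\phi|$ denote the distance to $0$ on the circle, and let $b(\phi)=\max(1-|\phi|,0)$. The controller \emph{maximizes} the $\theta$-mean of the reward
\[
w\big(2-b(\phi)(1-s)\big).
\]
Thus a shock of duration $2\ell$ occurs once in each period $P$. Protection against one shock uses up a fraction of order $1/N$ of the capital. We write $W_\theta(\phi,s)\in[0,2]$ for the value, $W_T$ for the Ces\`aro value, and $W^*=2-1/N$.
\end{exa}

\begin{lem}\label{lem:model}
In Example \ref{exa:model} the following hold.
\begin{itemize}
\item[(a)] $|W_\theta(\phi,s)-W_\theta(\bar\phi,\bar s)|\le|\phi-\bar\phi|+|s-\bar s|$ for every $\theta$.
\item[(b)] $|W_T-W^*|\le3/N+2/T$ if $T\le P$, and $|W_T-W^*|\le3\ell/T$ if $T\ge P$.
\item[(c)] Some evaluation with $\TV(\theta)\le4/\ell$ has $W_\theta(0,0)\le W^*-1/4$.
\end{itemize}
\end{lem}
\begin{proof}
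For (a), use the same control from both states.

Write $b_t=b(\phi(t))$, so that the reward is $w(2-b_t)+wsb_t$. The integral of $b_t$ over a period is $\ell$. Hence $|\int_0^T(2-b_t)\dd t-TW^*|\le\ell$ for all $T$. Moreover $(ws)'\le wv-ws$ and $wv=-Pw'$, so that
\begin{equation}\label{eq:budget}
\int_0^tws\le1+P\big(1-w(t)\big)\qquad\text{for all }t\ge0.
\end{equation}

(b) Let $T\le P$. The set $\{t\le T:b_t>0\}$ consists of at most two intervals, of total length at most $2\ell$. Take $v=1$ on this set and $v=0$ elsewhere. Then $w\ge1-2/N$, and $1-s$ has integral at most $1$ on each of the two intervals. Hence $2-4/N-2/T\le W_T\le2$.

Let $T\ge P$. The control $v=0$ gives $W_T\ge W^*-\ell/T$. Now take any control and put $t_0=T-P$. Since $w$ is nonincreasing and $2-b_t\ge1$,
\[
\int_0^Tw(2-b_t)\dd t\le TW^*+\ell-P\big(1-w(t_0)\big).
\]
By \eqref{eq:budget} on $[0,t_0]$, and since $ws\le1$ on $[t_0,T]$,
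\[
\int_0^Twsb_t\dd t\le1+P\big(1-w(t_0)\big)+\ell.
\]
The sum of the two right-hand sides is at most $TW^*+3\ell$.

(c) Let $\theta$ be uniform on the union of the intervals $[jP,jP+\ell/2]$, $0\le j<32N$. Its density has height $1/(16P)$ and variation $4/\ell$, so $\TV(\theta)\le4/\ell$. Starting from $\phi=0$, we have $b_t\ge1/2$ on the support of $\theta$, and the reward there is at most $3/2+ws$. By \eqref{eq:budget},
\[
W_\theta(0,0)\le\frac32+\frac{1+P}{16P}\le\frac{13}8\le W^*-\frac14.\qedhere
\]
\end{proof}

\section{Proof of the main result: Theorem \ref{thm:main}}\label{sec:proof}

The two parts are proved independently.
\begin{itemize}
\item In Subsection \ref{sec:example} we build a clock with $q^m$ distinguishable phases at spatial resolution $1/q$. It consists of a rotating hand and of a counter that records the turns of the hand. The counter is driven by the controller, which is what keeps the dynamic nonexpansive. Any attempt to tamper with the clock costs more capital than it can bring.
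\item In Subsection \ref{sec:upper} we use $(E_m)$ to let the controller shift a good trajectory in time at a small price. A few shifts handle all supports of polynomial length, and a bootstrap removes the restriction on the support.
\end{itemize}

\subsection{The example and proof of Part (i)}\label{sec:example}

Let $\mathcal Q=\{2^j:j\ge10\}$. For $q\in\mathcal Q$ put
\[
N_q=q^m,\qquad \ell_q=q^{1/\beta}\ge q,\qquad P_q=N_q\ell_q,\qquad \omega_q=\frac{2\pi}{q\ell_q}.
\]
Since $1/\beta=(m+1)/\alpha-m$, we have
\begin{equation}\label{eq:scales}
\frac1{qN_q}=P_q^{-\alpha},\qquad \frac{\ell_q}q=P_q^{1-\alpha}.
\end{equation}

\noindent\textbf{The clocks.} As $q$ is even, the grid graph $\{1,\dots,q\}^{m-1}$ has a Hamiltonian cycle. Let $\Gamma_q:\RR/q^{m-1}\ZZ\to\RR^{m-1}$ be its parametrization by arc length. For $\phi\in\RR/N_q\ZZ$ define
\[
c_q(\phi)=\frac1q\,\Gamma_q(\phi/q),\qquad a_q(\phi)=\Big((1+1/q)\,e^{2\pi i\phi/q},\ c_q(\phi)\Big)\in\CC\times\RR^{m-1}.
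\]
The map $c_q$ is $q^{-2}$-Lipschitz. Consecutive edges of the cycle are aligned or orthogonal, and edges without a common vertex are at distance at least $1$. Hence $|c_q(\phi)-c_q(\bar\phi)|\ge1/(4q)$ whenever $|\phi-\bar\phi|\ge q/2$.

Let $X_q$ be the open set of points $x=(\xi,c)\in\CC\times\RR^{m-1}$ for which there are $\rho>0$ and $\phi\in\RR/N_q\ZZ$ with
\[
\xi=\rho e^{2\pi i\phi/q},\qquad |\rho-1-1/q|+\sigma<\frac1{20q},\qquad\text{where }\sigma=|c-c_q(\phi)|.
\]
Note that $\rho>1$. Any two such representations satisfy
\begin{equation}\label{eq:sep1}
\min\big(1,|\phi-\bar\phi|\big)\le10q\,|x-\bar x|\qquad(x,\bar x\in X_q).
\end{equation}
Indeed, if $|\phi-\bar\phi|\le q/2$ then $|\xi-\bar\xi|\ge2\sin(\pi|\phi-\bar\phi|/q)\ge4|\phi-\bar\phi|/q$. Otherwise $|c-\bar c|\ge\frac1{4q}-\frac1{10q}\ge\frac1{10q}$. In particular the \emph{phase} $\phi$ is a well-defined continuous function on $X_q$. Locally it is $\frac q{2\pi}\arg\xi$, up to a constant. By comparing the moduli of $\xi$ and $\bar\xi$ we also get
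\begin{equation}\label{eq:sep2}
|x-\bar x|\ge\tfrac1{10}\max(1/q,1/k)\qquad(x\in X_q,\ \bar x\in X_k,\ k\ne q).
\end{equation}

\noindent\textbf{The dynamic.} The state is $y=(x,z,s)=(\xi,c,z,s)\in\CC\times\RR^{m-1}\times\RR\times\RR=\RR^{m+3}$. The coordinate $z$ plays the role of the capital. The control set is the disjoint union
\[
U=\big\{(k,p,v):\ k\in\mathcal Q,\ p\in\RR/N_k\ZZ,\ v\in[0,1]\big\}.
\]
One may think of $(k,p)$ as the clock and the phase announced by the controller. To this announcement we attach the closed convex set
\[
\mathcal C_{k,p}=\Big\{(x,z):\ z+|x-a_k(p)|\le\frac1{20k}\Big\}.
\]
Let $(x+\lambda,z-\mu)$ be the Euclidean projection of $(x,z)$ onto $\mathcal C_{k,p}$, and write $\lambda=(\lambda_1,\lambda_2)\in\CC\times\RR^{m-1}$. Both $\lambda$ and $\mu$ vanish on $\mathcal C_{k,p}$. This set is a circular cone of slope $1$ with a vertical axis. So $\lambda$ is a nonnegative multiple of $a_k(p)-x$, and
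\begin{equation}\label{eq:proj}
|\lambda|\le\mu,\qquad 2\mu\ge\mu+|\lambda|\ge z+|x-a_k(p)|-\frac1{20k}.
\end{equation}
The dynamic is
\begin{equation}\label{eq:system}
\xi'=i\omega_k\xi+\lambda_1,\qquad c'=c_k(p)-c+\lambda_2,\qquad z'=-\frac{v\max(z,0)}{P_k}-\mu,\qquad s'=v-s.
\end{equation}
It satisfies the standing assumptions. For a fixed control, it is the sum of a rotation field, of nonincreasing functions of single coordinates, and of the field $(\lambda,-\mu)$. The last one is a $1$-Lipschitz map minus the identity. Therefore
\[
\big\langle y_1-y_2,\ f(y_1,u)-f(y_2,u)\big\rangle\le0\qquad\text{for all }y_1,y_2\in\RR^{m+3},\ u\in U.
\]

For $x\in X_q$ define
\[
\Psi_q(x,z)=|\rho-1-1/q|+\max(\sigma,2q^{-2})+8z.
\]

\begin{lem}\label{lem:clock}
Consider a trajectory of \eqref{eq:system} on a time interval during which $x\in X_q$ and $z>0$. Then $\Psi_q$ is nonincreasing, and $|\phi'-1/\ell_q|\le q\mu$ almost everywhere. Moreover $q\mu\ge1/40$ whenever $k\ne q$.
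\end{lem}
\begin{proof}
Call the control \emph{close} at a given time if $k=q$ and $|p-\phi|\le1$. Suppose that it is not close. The point $a_k(p)$ lies in $X_k$ and has phase $p$, so \eqref{eq:sep1} and \eqref{eq:sep2} give $|x-a_k(p)|\ge\frac1{10}\max(1/q,1/k)$. By \eqref{eq:proj},
\begin{equation}\label{eq:far}
\mu\ge\tfrac14|x-a_k(p)|\ge\tfrac1{40}\max(1/q,1/k).
\end{equation}
This proves the last assertion. For $k\ne q$ it also gives $|\omega_k-\omega_q|\le2\pi\max(1/q,1/k)^2\le\mu$. So $|\omega_k-\omega_q|\le\mu$ for every control. Since
\[
\phi'=\frac q{2\pi}\Big(\omega_k+\operatorname{Im}\frac{\lambda_1}\xi\Big)\quad\text{and}\quad|\xi|>1,
\]
we obtain $|\phi'-1/\ell_q|\le q\mu$. Consequently $c_q(\phi(t))$ moves with speed at most $q^{-2}+\mu$.

If the control is close, then $|c_k(p)-c_q(\phi)|\le q^{-2}$, and therefore $\sigma'\le-\sigma+2q^{-2}+2\mu$. If it is not close, then \eqref{eq:far} gives
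\[
\sigma'\le|c_k(p)-c|+q^{-2}+2\mu\le7\mu.
\]
In both cases $\max(\sigma,2q^{-2})$ has derivative at most $7\mu$ almost everywhere. Finally $|\rho'|\le\mu$ and $z'\le-\mu$, so $\Psi_q'\le0$.
\end{proof}

\noindent\textbf{The invariant set.} The convex set $X=\{|\xi|\le2\}\times[-1,2]^{m-1}$ contains all the $X_q$. Let $M$ be its diameter, and put
\[
Y_0=X\times[-M,0]\times[0,1],\qquad Y_q=\Big\{x\in X_q,\ z>0,\ s\in[0,1],\ \Psi_q(x,z)\le\frac1{20q}\Big\},
\]
\[
Y=Y_0\cup\bigcup_{q\in\mathcal Q}Y_q.
\]
These pieces are disjoint, and $z\le1/(160q)$ on $Y_q$. For $\varepsilon>0$, the set $Y_q\cap\{z\ge\varepsilon\}$ is compact, and it is empty for large $q$. A limit of points of $Y$ with $z\le0$ in the limit belongs to $Y_0$. Hence $Y$ is compact.

At each point of the closed convex set $Y_0$, every term of \eqref{eq:system} belongs to the tangent cone; note that $\mu=0$ when $z=-M$. So $Y_0$ is invariant. Now start in $Y_q$. By Lemma \ref{lem:clock}, the inequality $|\rho-1-1/q|+\sigma\le\frac1{20q}-8z$ persists, so $x$ cannot reach the boundary of $X_q$ while $z>0$. The trajectory thus stays in $Y_q$ until $z$ vanishes, if it ever does, and then lies in $Y_0$. Hence $Y$ is invariant.

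\medskip\noindent\textbf{The cost.} With $b$ as in Example \ref{exa:model}, set
\[
g=1\ \text{ on }Y_0,\qquad g=1-z\big(2-b(\phi)(1-s)\big)\ \text{ on }Y_q.
\]
This function is Lipschitz on $Y$. For two points of the same $Y_q$, this follows from \eqref{eq:sep1} and $z\le1/(160q)$, with a constant independent of $q$. For a point of $Y_q$ and a point of $Y_0$, the costs differ by at most twice the difference of the $z$-coordinates. For points of $Y_q$ and $Y_k$ with $k\ne q$, they differ by at most $\frac1{80}\max(1/q,1/k)$, and \eqref{eq:sep2} applies. We extend $g$ to a Lipschitz function from $\RR^{m+3}$ to $[0,1]$. The resulting problem is compact nonexpansive.

\begin{lem}\label{lem:exact}
Let $W^q_\theta$ be the value of Example \ref{exa:model} with $N=N_q$ and $\ell=\ell_q$. For every evaluation $\theta$,
\[
V_\theta=1\ \text{ on }Y_0,\qquad V_\theta(x,z,s)=1-z\,W^q_\theta(\phi,s)\ \text{ on }Y_q.
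\]
\end{lem}
\begin{proof}
The first identity follows from the invariance of $Y_0$. Fix an initial state in $Y_q$, with phase $\phi_0$, capital $z_0$ and protection $s_0$. Given $v(\cdot)$, let $(\tilde\phi,s,w)$ be the trajectory of Example \ref{exa:model} from $(\phi_0,s_0,1)$.

We first reproduce this trajectory with the control $(q,\tilde\phi(t),v(t))$. Solve \eqref{eq:system} with $\lambda$ and $\mu$ deleted. Then $\xi=\rho e^{2\pi i\tilde\phi/q}$ with $\rho$ constant, $z=z_0w$, and $\sigma=|c-c_q(\tilde\phi)|$ satisfies $\sigma'\le-\sigma+q^{-2}$. So this solution stays in $Y_q$ and has phase $\tilde\phi$. It satisfies $z+|x-a_q(\tilde\phi)|\le\Psi_q\le1/(20q)$. Hence $\lambda$ and $\mu$ vanish along it, and it solves \eqref{eq:system} itself. This gives $V_\theta\le1-z_0W^q_\theta$.

Conversely, take any control $(k(t),p(t),v(t))$, and compare with the trajectory of the example that uses the same $v(\cdot)$. The two have the same coordinate $s$. As long as $z>0$, Lemma \ref{lem:clock} gives
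\[
\frac{\mathrm d}{\mathrm dt}\log\frac{z_0w}z=\frac\mu z+\frac v{P_k}-\frac v{P_q}\ \ge\ 160q\mu-\frac{\one_{k\ne q}}{P_q}\ \ge\ q\mu\ \ge\ |\phi'-\tilde\phi'|.
\]
Hence $z_0w\ge z\big(1+|\phi-\tilde\phi|\big)$. Since $2-b(\tilde\phi)(1-s)\ge1$ and $b$ is $1$-Lipschitz,
\[
z_0w\big(2-b(\tilde\phi)(1-s)\big)\ \ge\ z\big(2-b(\tilde\phi)(1-s)\big)+z|\phi-\tilde\phi|\ \ge\ z\big(2-b(\phi)(1-s)\big)=1-g.
\]
Once $z\le0$ we have $1-g=0$, and the left-hand side is still at least $1-g$. Integration against $\theta$ gives $V_\theta\ge1-z_0W^q_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Part (i)]
\emph{Condition $(C_\alpha)$.} Let $\widehat V$ be equal to $1$ on $Y_0$ and to $1-z(2-1/N_q)$ on $Y_q$. On $Y_q$ we have $z\le1/q$. By Lemma \ref{lem:exact}, Lemma \ref{lem:model}(b) and \eqref{eq:scales},
\[
|V_T-\widehat V|\le3P_q^{-\alpha}+\frac2T\quad\text{if }T\le P_q,\qquad |V_T-\widehat V|\le\frac{3P_q^{1-\alpha}}T\quad\text{if }T\ge P_q.
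\]
Thus $\|V_T-\widehat V\|_\infty\le5T^{-\alpha}$ for $T\ge1$, and this bound is trivial for $T<1$. The problem is compact nonexpansive, so $V_T\to V^*$. Hence $\widehat V=V^*$, and $(C_\alpha)$ holds.

\emph{Condition $(E_m)$.} Fix $r\in(0,1]$. On $Y\cap\{z\le r/2\}$, every $V_\theta$ takes its values in $[1-r,1]$. The remaining points lie in sets $Y_q$ with $q<1/r$. Divide such a set by cutting the range of $z$ into intervals of length at most $r/4$, and the ranges of $\phi$ and $s$ into intervals of length at most $qr/4$. By Lemmas \ref{lem:exact} and \ref{lem:model}(a), every $V_\theta$ oscillates by at most $r$ on each part. As $m\ge4$, the total number of sets is at most
\[
1+\sum_{q\in\mathcal Q,\ q<1/r}125\,q^m(qr)^{-3}\le251\,r^{-m}.
\]

\emph{The lower bound.} Given $\eta\in(0,1]$, let $q$ be the least element of $\mathcal Q$ with $q\ge(4/\eta)^\beta$. Then $4/\ell_q\le\eta$ and $q\le2^{10}(4/\eta)^\beta$. The state $y=\big(a_q(0),\frac1{200q},0\big)$ belongs to $Y_q$, because $2q^{-2}+\frac1{25q}\le\frac1{20q}$. The evaluation of Lemma \ref{lem:model}(c) has $\TV(\theta)\le\eta$, and
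\[
V_\theta(y)-V^*(y)\ge\frac1{800q}\ge\frac{\eta^\beta}{800\cdot2^{12}}.\qedhere
\]
\end{proof}

\subsection{Time shifts and proof of Part (ii)}\label{sec:upper}

Assume $(C_\alpha)$ and $(E_m)$ with $m>1$. From now on $C$ denotes constants that depend only on $\alpha,m,K$. For $\eta\in(0,1)$ put
\[
r=\eta^\beta,\qquad N=r^{-m},\qquad L=N/\eta.
\]
The definition of $\beta$ is equivalent to
\begin{equation}\label{eq:balance}
NL^{-\alpha}=r.
\end{equation}
In particular, \eqref{eq:base} with $S=L$ gives
\begin{equation}\label{eq:start}
\Phi(\eta,NL)\le29Kr.
\end{equation}

The next lemma says that an initial interval of length $S$ without weight lets us replace $h$ by the smoother weight $h*\chi_S$, at the cost of a factor of order $N$.

\begin{lem}\label{lem:shift}
Let $S\ge L$. Let $h$ be a weight that vanishes outside $[S,H-S]$, with $|h|\le1$ and $\Var(h)\le\eta$. Consider a trajectory from $y$ whose cost is a sum $G=e+\kappa$ of bounded measurable functions. Suppose that $\kappa\le\kappa^*$ on $[0,H]$ for a constant $\kappa^*$, and that $\int_Ie\ge-2KL^{-\alpha}(L+|I|)$ for every bounded interval $I$. Then
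\[
V_h(y)\le\kappa^*|h|+2KN\int e\,(h*\chi_S)+15K^2r.
\]
\end{lem}
\begin{proof}
Take the covering given by $(E_m)$ at scale $r$. One of its sets contains $y(t)$ for all $t$ in a Borel set $Q\subset[0,S]$ of measure at least $S/(KN)$. Choose $a\in Q$ with $|Q\cap[a,S]|\ge|Q|/2$, and let $\nu$ be the uniform probability density on $(Q\cap[a,S])-a$. Then $\nu\le2KN\chi_S$.

Let $s\ge0$ be such that $a+s\in Q$. Since $h$ vanishes before time $a$,
\[
V_h(y)\le V_{h(a+\cdot)}\big(y(a)\big)\le V_{h(a+\cdot)}\big(y(a+s)\big)+r\le\int G(t+s)h(t)\dd t+r.
\]
Average this over $s$ with respect to $\nu$. As $h*\nu$ vanishes outside $[0,H]$, we get
\begin{equation}\label{eq:avg}
V_h(y)\le\kappa^*|h|+\int e\,(h*\nu)+r.
\end{equation}
The function $\tilde h=2KN\,h*\chi_S-h*\nu$ is nonnegative, so it is a weight. It satisfies $|\tilde h|\le2KN$ and $\Var(\tilde h)\le4KN/S+\eta\le5K\eta$. Lemma \ref{lem:layer} applied to $-e$, together with \eqref{eq:balance}, gives
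\[
\int e\tilde h\ge-2KL^{-\alpha}(5KL\eta+2KN)=-14K^2r.
\]
Thus $\int e\,(h*\nu)\le2KN\int e\,(h*\chi_S)+14K^2r$. Substitute this in \eqref{eq:avg}.
\end{proof}

\begin{pro}\label{pro:rec}
For all $S\ge L$ and $H>0$,
\[
\Phi(\eta,H)\le3\,\Phi(\eta,3S/r)+Cr+\min\big\{5KHS^{-1-\alpha},\ 2KN\,\Phi(2/S,H)\big\}.
\]
\end{pro}
\begin{proof}
Let $h$ be a weight as in the definition of $\Phi(\eta,H)$. One of the intervals $[jS,(j+1)S]$, $1\le j\le\lceil1/r\rceil$, carries a mass of $h$ of at most $r$. Call it $[\tau,\tau+S]$, so that $\tau\ge S$ and $\tau+S\le3S/r$. Put
\[
h_1=h\one_{[0,\tau]},\qquad h_2=h(\tau+\cdot)\one_{[S,\infty)},\qquad \hat h=h_1+S^{-1}\one_{[\tau,\tau+S]}.
\]
We have $|\hat h|\le2$ and $\Var(\hat h)\le\eta+2/S\le3\eta$. By homogeneity, $D(\hat h)\le3\Phi(\eta,3S/r)$.

Given $y\in Y$, take a trajectory that is $r$-optimal for $\hat h$, and put $\bar y=y(\tau)$. By \eqref{eq:low}, the mean of $G$ on $[\tau,\tau+S]$ is at least $V^*(\bar y)-KS^{-\alpha}\ge V^*(\bar y)-Kr$. Hence
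\[
\int\big(G-V^*(y)\big)h_1+V^*(\bar y)-V^*(y)\le3\Phi(\eta,3S/r)+(K+1)r.
\]
Follow this trajectory until time $\tau$, and then optimize for $h_2$ from $\bar y$. This shows that
\[
V_h(y)-|h|V^*(y)\le\int\big(G-V^*(y)\big)h_1+r+D(h_2)+|h_2|\big(V^*(\bar y)-V^*(y)\big).
\]
Since $|h_2|\le1$ and $V^*(\bar y)\ge V^*(y)$, we conclude that
\[
D(h)\le3\Phi(\eta,3S/r)+(K+2)r+D(h_2).
\]

The weight $h_2$ satisfies the assumptions of Lemma \ref{lem:shift}. We apply that lemma in two ways, from an arbitrary state $y\in Y$.

First use the trajectory of Lemma \ref{lem:replan}, with $\kappa^*=V^*(y)+5KHS^{-1-\alpha}$. By Lemma \ref{lem:layer}, $\int e\,(h_2*\chi_S)\le36KS^{-\alpha}\le36Kr/N$. So $D(h_2)\le5KHS^{-1-\alpha}+Cr$.

Next use trajectories that are arbitrarily close to optimal for $h_2*\chi_S$, with $\kappa=\kappa^*=V^*(y)$. The assumption on $e$ holds by \eqref{eq:low}. So $D(h_2)\le2KN\,\Phi(2/S,H)+Cr$.
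\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Part (ii)]
Put $\Lambda=r^{1-m}/3$. Since $m>1$, we may fix $\eta_0\in(0,1/6]$, depending only on $\alpha,m,K$, such that $2K\eta_0^\beta\le1/2$ and $\Lambda\ge\eta^{-\beta(m-1)/2}$ for all $\eta\le\eta_0$. Let $\eta\le\eta_0$.

\emph{Step 1: supports of polynomial length.} Let $H\ge NL$ and $S=rH/3$. Then $S\ge\Lambda L\ge L$, and $\Lambda HS^{-1-\alpha}=NS^{-\alpha}\le r$. Apply Proposition \ref{pro:rec} with the horizon $\Lambda H$, using the first term of the minimum:
\[
\Phi(\eta,\Lambda H)\le3\Phi(\eta,H)+Cr.
\]
Start from \eqref{eq:start} and iterate this inequality $\lceil2(m+4)/(\beta(m-1))\rceil$ times. The number of iterations does not depend on $\eta$, so
\begin{equation}\label{eq:poly}
\Phi(\eta,\eta^{-m-4})\le C\eta^\beta.
\end{equation}

\emph{Step 2: arbitrary supports.} Fix $H>0$ and put
\[
M_H=\sup_{0<\eta\le\eta_0}\eta^{-\beta}\,\Phi(\eta,H).
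\]
A weight that vanishes outside $[0,H]$ has $D(h)\le|h|\le H\Var(h)$. So $M_H\le H$ is finite.

Take $S=2\eta^{-m-2}$. Since $\beta<1$, we have $S\ge L$ and $3S/r\le\eta^{-m-4}$. Proposition \ref{pro:rec}, now with the second term of the minimum, and \eqref{eq:poly} give
\[
\Phi(\eta,H)\le C\eta^\beta+2K\eta^{-m\beta}\,\Phi(\eta^{m+2},H)\le C\eta^\beta+2K\eta^{2\beta}M_H.
\]
It follows that $M_H\le C+M_H/2$. Hence $M_H\le2C$ for every $H$.

For $\eta>\eta_0$ we simply have $\Phi\le1$. So $\sup_H\Phi(\eta,H)\le C\eta^\beta$ for all $\eta>0$, and Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\section{Discussion on the dimension}\label{sec:disc}

In terms of the covering exponent, Theorem \ref{thm:main} is sharp up to a constant factor for every integer $m\ge4$. We have not proved that $\beta(\alpha,m)$ is optimal for other values of $m$.

In terms of the ambient dimension, Corollary \ref{cor:dim} leaves a gap between $d$ and $d-3$. The three coordinates of the example that carry no information about the phase are the capital $z$, the protection $s$, and the modulus $|\xi|$, which separates the clocks of different scales. The exact value of $\beta^*(\alpha,d)$ remains open.

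Finally, the data of the example are Lipschitz but not smooth. We do not know whether smooth or analytic data allow a better exponent.

\end{document}
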